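# An Iterated Logarithm Bias in the Estimation of a Likelihood Ratio Ordered Family of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ independent pairs are drawn from a bivariate distribution which is totally positive of order two (TP2), so that its conditional distributions are likelihood ratio ordered. We show that the joint distribution function of the empirical likelihood estimator of Mösching and Dümbgen need not be $\sqrt n$-consistent. For the uniform distribution on $\{0\le y\le x\le1\}$, its error is at least of order $\sqrt{\log\log n/n}$. If both variables are censored at the two ends of their range, this is the exact order, and the rescaled error converges uniformly in probability to an explicit nonrandom function. No example can lose more than a power of $\log n$: for every TP2 distribution, the expected supremum error is at most a universal constant times $(\log n)^{5/2}/\sqrt n$.

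## 1 Introduction

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent with distribution $R$ and distribution function $H$. Suppose that the conditional distribution $Q_x$ of $Y$, given $X=x$, increases with $x$ in likelihood ratio order. By Dümbgen and Mösching (2023, Theorem 13), this is the same as $R$ being TP2, that is,
$$R(A_1\times B_2)\,R(A_2\times B_1)\ \le\ R(A_1\times B_1)\,R(A_2\times B_2)$$
for Borel sets $A_1<A_2$ and $B_1<B_2$. Mösching and Dümbgen (2024) maximize the empirical likelihood under this constraint. They prove that there is a unique maximizer $\hat R$, show how to compute it, and assess its accuracy numerically. We ask how strong a theorem about its accuracy could be.

The natural benchmark for the distribution function $\hat H$ of $\hat R$ is the empirical distribution function $H_n$, with its error of order $n^{-1/2}$. Marshall (1970) showed that imposing concavity on a univariate empirical distribution function never increases its supremum distance from a concave truth. Dümbgen, Rufibach and Wellner (2007) found an analogue for convex densities. For two likelihood ratio ordered samples, the maximum likelihood estimator goes back to Dykstra, Kochar and Robertson (1995), and Westling, Downes and Small (2019) obtained the rate $n^{-1/2}$ for its distribution functions. In the bivariate setting, Dümbgen and Mösching (2023) noted that a TP2 distribution closest to the empirical one in Kuiper norm at most doubles the empirical error. Hütter et al. (2020) derived Hellinger rates for TP2 distributions on a grid and for smooth TP2 densities. We know of no published rate for $\hat H$ beyond such special settings.

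These results suggest that $\|\hat H-H\|_\infty=O_p(n^{-1/2})$. We show that this fails already for the uniform distribution on a triangle, where $Q_x=\mathrm{Unif}[0,x]$. For a censored version of that model we prove that
$$\sqrt{\frac{n}{2\log\log n}}\,\bigl(\hat H-H\bigr)(x,y)\ \to_p\ y(1-x)\log\frac{x(1-y)}{y(1-x)}$$
uniformly over the uncensored part of the triangle. Thus a deterministic bias eventually dominates the sampling error. In the other direction, we prove that $\hat H$ misses the benchmark by at most a factor $(\log n)^{5/2}$, with no assumption besides TP2.

The lower bound combines a product-limit inequality, related to the estimator of Lynden-Bell (1971) for truncated data, with a covering by intervals on which the empirical process is unusually large. Such coverings were used by Taylor (1972), Qian (1998) and Lewko and Lewko (2011) to study the variation of Brownian motion, empirical processes and random walks. The general upper bound rests on a deterministic substitute for Marshall's inequality.

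Section 2 records two properties of $\hat R$. Section 3 gives the upper bound, and Section 4 treats the example. All proofs are in the appendix.

## 2 The estimator and its distribution function

Let $R_n$ be the empirical distribution. The marginal distribution functions of $R$ and $R_n$ are $F,G$ and $F_n,G_n$, and the same symbols denote the corresponding measures. A point $z=(x,y)$ divides the plane into four quadrants, among them
$$\mathrm{NW}(z):=(-\infty,x]\times(y,\infty),\qquad \mathrm{SE}(z):=(x,\infty)\times(-\infty,y].$$

Let $x_1<\dots<x_\ell$ and $y_1<\dots<y_m$ be the distinct observed values, and let $w_{jk}$ count the observations at $(x_j,y_k)$. The masses $\hat R\{(x_j,y_k)\}$ maximize
$$\sum_{j,k}\bigl(w_{jk}\log p_{jk}-np_{jk}\bigr)\tag{2.1}$$
over all nonnegative TP2 matrices $(p_{jk})$. We use three facts from Mösching and Dümbgen (2024, Section 2 and Lemma 3.1).

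- The marginals of $\hat R$ are $F_n$ and $G_n$.
- The mass at $(x_j,y_k)$ is positive exactly if there are observations both weakly northwest and weakly southeast of this point.
- A matrix with that support is TP2 as soon as its adjacent $2\times2$ minors are nonnegative.

Since the marginals agree,
$$D(z):=\hat H(z)-H_n(z)=(R_n-\hat R)(\mathrm{NW}(z))=(R_n-\hat R)(\mathrm{SE}(z)).\tag{2.2}$$

**Lemma 2.1.** **(a)** *$D\ge0$.*

**(b)** *Suppose that $D(x_j,y_k)>0$ whenever $a<j<b$ and $l<k<u$. Then $\hat R$ is a product measure on $\{x_{a+1},\dots,x_b\}\times\{y_{l+1},\dots,y_u\}$. If $b-a\ge2$ and $u-l\ge2$, all points of this set have positive mass.*

## 3 An upper bound for all TP2 distributions

**Theorem 3.1.** *There is a universal constant $C$ such that for every TP2 distribution $R$ and all $n\ge2$,*
$$\mathbb E\,\|\hat H-H\|_\infty\ \le\ C\,\frac{(\log n)^{5/2}}{\sqrt n}.$$

The distribution $R$ may have atoms, a singular part or an unbounded density.

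We shall see in Section 4 that the error is not bounded by a multiple of $\|H_n-H\|_\infty$, so we measure the empirical error on a larger class of sets. A *staircase at $z$* is a finite union of rectangles which lie in one and the same quadrant of $z$ and share their corner at $z$ with that quadrant. Let $\mathcal U$ consist of all quadrants, and of all staircases at points $z$ with $R(\mathrm{NW}(z))\ge1/n$ and $R(\mathrm{SE}(z))\ge1/n$. With $x_0:=-\infty$, put
$$\eta:=\sup_{U\in\mathcal U}|R_n(U)-R(U)|,\qquad \pi:=\min\Bigl(\frac1n,\ \min_{j}\bigl(F(x_j)-F(x_{j-1})\bigr)\Bigr).$$

**Lemma 3.2.** *If $R$ is TP2, then for any data with $\pi>0$,*
$$\|\hat H-H_n\|_\infty\ \le\ \bigl(6+16\log(n/\pi)\bigr)\,\eta+2/n .$$

**Lemma 3.3.** *If $R$ is TP2 and $n\ge2$, then $\mathbb E\,\eta\le C(\log n)^{3/2}/\sqrt n$ with a universal constant $C$.*

## 4 A bias of iterated logarithm order

### 4.1 A triangular model

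Let $(X^o,Y^o)$ be uniformly distributed on $\{0\le y\le x\le1\}$. For $0\le\tau<1/2$, let $R^\tau$ be the distribution of the pair obtained by moving each coordinate to the nearest point of $[\tau,1-\tau]$. Thus $R^0$ is the uniform distribution itself. Its density is TP2, and isotonic transformations of the coordinates preserve TP2. Hence every $R^\tau$ is TP2.

Put $\gamma_n:=\sqrt{2\log\log n/n}$ and
$$\psi(x,y):=y(1-x)\log\frac{x(1-y)}{y(1-x)}\qquad\text{if }\tau\le y\le x<1-\tau\text{ and }y>0,$$
and let $\psi:=0$ elsewhere.

### 4.2 The joint distribution function

**Theorem 4.1.** *Let $R=R^\tau$.*

**(a)** *If $\tau=0$, then $\hat H(x,y)-H(x,y)\ge\gamma_n\bigl(\psi(x,y)-o_p(1)\bigr)$ for any fixed $0<y<x<1$.*

**(b)** *If $0<\tau<1/2$, then $\bigl\|\gamma_n^{-1}(\hat H-H)-\psi\bigr\|_\infty\to_p0$.*

In both cases $\|\hat H-H\|_\infty/\|H_n-H\|_\infty\to_p\infty$, so Marshall's inequality fails with any constant. The minimum Kuiper distance estimator is TP2 and $\sqrt n$-consistent. The loss is therefore a feature of maximum likelihood and is not forced by the constraint.

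Informally, the mechanism is as follows. By Lemma 2.1(a), $\hat R$ must reproduce any shortage of observations in a small triangle along the diagonal, whereas it need not reproduce a surplus. Nearly every point of the diagonal belongs to some triangle with a shortage of about $\sqrt{2\log\log n}$ standard deviations. Total positivity makes these shortages add up.

Theorems 3.1 and 4.1 show that, for some $c>0$ and all large $n$,
$$c\sqrt{\log\log n}\ \le\ \sup_{R\ \mathrm{TP2}}\sqrt n\;\mathbb E\|\hat H-H\|_\infty\ \le\ C(\log n)^{5/2}.$$
We do not determine the exact order of this supremum, and for $\tau=0$ we do not prove that the bound in (a) is attained.

### 4.3 The conditional distributions

Let $G(\cdot\,|\,x)$ and $\hat G(\cdot\,|\,x)$ be the conditional distribution functions of $Y$, given $X=x$, under $R$ and $\hat R$.

**Theorem 4.2.** *Let $R=R^\tau$ with $0<\tau<1/2$. Then*
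$$\frac1{n\gamma_n}\sum_{i=1}^n\bigl\|\hat G(\cdot\,|\,X_i)-G(\cdot\,|\,X_i)\bigr\|_\infty$$
*and its reciprocal are both bounded in probability.*

For comparison, the estimator under the usual stochastic order (Mösching and Dümbgen, 2020) is the antitonic regression of $1_{[Y_i\le y]}$ on $X_i$. For $\tau<y<x<1-\tau$, the regression function $G(y\,|\,x)=y/x$ has nonzero slope, which is the classical setting for a pointwise error of order $n^{-1/3}$ (Brunk, 1970). So although the likelihood ratio order does not yield the rate $n^{-1/2}$ in this model, it yields a much better rate than the cube root.

## A Proofs and technical details

The constant $C$ may change from line to line. We use the following standard inequalities. For the first two, see van der Vaart and Wellner (1996, Lemmas 2.2.9–2.2.10 and Theorem 2.14.1). The third is due to Bousquet (2002).

- **(T1)** For $N\ge2$ sets of probability at most $p$, $\mathbb E\max|R_n-R|\le C\bigl(\sqrt{p\log N/n}+\log N/n\bigr)$.
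- **(T2)** For a separable VC class of subsets of a set $A$, $\mathbb E\sup|R_n-R|\le C\sqrt{R(A)/n}$, where $C$ depends on the VC index.
- **(T3)** Let $S=\sup_f\sum_if(X_i,Y_i)$ over a separable class of centered functions with $|f|\le b$ and variance at most one. Then $\mathbb P\bigl(S\ge\mathbb ES+\sqrt{2v(n+2b\,\mathbb ES)}+bv/3\bigr)\le e^{-v}$ for $v>0$.

### A.1 Proofs for Sections 2 and 3

**Proof of Lemma 2.1.** Let $z=(x_j,y_k)$ with $j<\ell$ and $k<m$. Multiply the masses of $\hat R$ in $\mathrm{NW}(z)$ by $e^{-t}$. The derivative of (2.1) at $t=0$ equals $-nD(z)$. The only adjacent minor whose sign can change is the one on $\{j,j+1\}\times\{k,k+1\}$, and it is nondecreasing in $t$. Hence $t\ge0$ is feasible, which proves (a).

If $D(z)>0$, that minor must vanish, because otherwise small negative $t$ would be feasible. Moreover, by (2.2) there are observations in both $\mathrm{NW}(z)$ and $\mathrm{SE}(z)$, so the four entries of the minor are positive. A positive matrix whose adjacent minors vanish has rank one, and a single row or column is trivially of product form. This proves (b). $\square$

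**Proof of Lemma 3.2.** We identify the index pair $(j,k)$ with the cell $(x_{j-1},x_j]\times(y_{k-1},y_k]$, extending the outermost cells to infinity. Intervals are intervals of integers. We write $D(j,k):=D(x_j,y_k)$, which vanishes if $j\in\{0,\ell\}$ or $k\in\{0,m\}$. Let $E:=R_n-R$ and $\epsilon:=\pi/n$.

*Step 1: Reduction.* Fix $1\le j_0<\ell$. By TP2, the ratios $r_k:=\hat R((j_0,\ell]\times\{k\})/G_n\{y_k\}$ are nondecreasing in $k$. Put
$$k^-:=\#\{k:r_k<1/n\},\qquad k^+:=\#\{k:r_k\le1-1/n\}.$$
Then $\hat R(\mathrm{SE}(j_0,k^-))\le1/n$, so (2.2) gives $D(j_0,k)\le D(j_0,k^-)+1/n$ for $k\le k^-$. In the same way, $D(j_0,k)\le D(j_0,k^+)+1/n$ for $k\ge k^+$. It therefore suffices to prove
$$D(z)\le\bigl(6+16\log(1/\epsilon)\bigr)\eta\tag{A.1}$$
for $z=(j_0,k_0)$ with $k^-\le k_0\le k^+$ and $D(z)>\eta+1/n$.

For such $z$, (2.2) shows that $R(\mathrm{NW}(z))$ and $R(\mathrm{SE}(z))$ exceed $1/n$. Hence $|E(U)|\le\eta$ for every staircase $U$ at $z$. Moreover, each of the numbers
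$$R(\{j_0\}\times(0,k_0]),\quad R(\{j_0+1\}\times(k_0,m]),\quad \hat R((j_0,\ell]\times\{k_0+1\}),\quad \hat R((0,j_0]\times\{k_0\})\tag{A.2}$$
is at least $\epsilon$. Indeed, by TP2 the first two are at least $\pi R(\mathrm{SE}(z))$ and $\pi R(\mathrm{NW}(z))$. The last two are at least $n^{-2}$ by the choice of $k_0$.

*Step 2: A convexity property.* Consider $J=(l,u]$ with $l<k_0<u$ and $D(j_0,k)>0$ for $l<k<u$. Let $a<j_0<b$ be the indices closest to $j_0$ for which $D(a,\cdot)$ and $D(b,\cdot)$ each have a zero in $(l,u)$. Put $I:=(a,b]$. By Lemma 2.1(b),
$$\lambda:=\hat R(\{j\}\times(l,k_0])\big/\hat R(\{j\}\times J)$$
is the same for all $j\in I$. For a signed measure $P$, write $P[T]:=P(T\times(l,k_0])-\lambda P(T\times J)$. Define
$$M(j):=D(j,k_0)-\lambda D(j,u)-(1-\lambda)D(j,l)=(\hat R-R-E)[(0,j]].$$
For $j\in I$ we have $\hat R[\{j\}]=0$. So the increment of $M(j)+E[(a,j]]$ at $j$ is
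$$R(\{j\}\times J)\Bigl(\lambda-\frac{R(\{j\}\times(l,k_0])}{R(\{j\}\times J)}\Bigr),$$
read as zero if the first factor vanishes. The second factor is nondecreasing in $j$ because $R$ is TP2. Thus $M(j)+E[(a,j]]$ is a convex function of $R((a,j]\times J)$.

Each of the sets $I\times(l,k_0]$ and $I\times(k_0,u]$ is a disjoint union of two staircases, so $|E[I]|\le2\eta$. For $a\le s\le b$, convexity now gives
$$\begin{aligned}M(s)&\le M(a)-E[T]+\kappa\,\bigl(M(b)-M(a)+2\eta\bigr)&&\text{with }T=(a,s],\\ M(s)&\le M(b)+E[T]+\kappa\,\bigl(M(a)-M(b)+2\eta\bigr)&&\text{with }T=(s,b].\end{aligned}\tag{A.3}$$
In both lines $\kappa:=R(T\times J)/R(I\times J)$, with $0/0:=0$.

*Step 3: Moving away from $z$.* We construct intervals $J_1\supset J_2\supset\cdots$ and attach the index $i$ to the objects of Step 2 for $J_i$. Let $J_1$ be the largest possible interval, $s_0:=j_0$ and $V_0:=D(z)$. Then $M_1(s_0)=V_0$.

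Suppose that $a_i\le s_{i-1}\le b_i$ and $M_i(s_{i-1})\ge V_{i-1}$. If $s_{i-1}\le j_0$, call $a_i$ the near end and put $T_i:=(a_i,s_{i-1}]$. Otherwise call $b_i$ the near end and put $T_i:=(s_{i-1},b_i]$. Let $s_i$ be the near end, unless $M_i$ is larger by more than $2\eta$ at the other end. In that case let $s_i$ be the other end, and call step $i$ a *switch*. With $V_i:=M_i(s_i)$, (A.3) yields
$$V_{i-1}-V_i\ \le\ \pm E[T_i]+4\kappa_i\eta-2\eta\,1_{[\text{switch}]},\tag{A.4}$$
where the sign depends only on the side of the near end.

If $V_i\le0$, we stop. Otherwise $D(s_i,k_0)>0$, so $D(s_i,k)=0$ for some $k\ne k_0$ in $(l_i,u_i)$. Put $J_{i+1}:=(l_i,k]$ if $k>k_0$, and $J_{i+1}:=(k,u_i]$ if $k<k_0$. In the first case $\lambda_{i+1}\ge\lambda_i$, and $D\ge0$ implies
$$M_{i+1}(s_i)=D(s_i,k_0)-(1-\lambda_{i+1})D(s_i,l_i)\ge V_i.$$
The second case is symmetric. Since $I_{i+1}\supset I_i$, the construction can continue. It terminates because $J_i$ shrinks strictly.

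Divide the steps into runs, each ending with a switch or with the last step. Within a run, the intervals $T_i$ are adjacent and move away from $j_0$ on one side, while the $J_i$ shrink. So the union of $T_i\times(l_i,k_0]$ over an initial part of the run is a difference of two nested staircases, and its $E$-measure is at most $2\eta$ in modulus. The same holds for $T_i\times(k_0,u_i]$. Since
$$E[T_i]=(1-\lambda_i)E(T_i\times(l_i,k_0])-\lambda_iE(T_i\times(k_0,u_i]),$$
summation by parts over a run gives $\bigl|\sum_iE[T_i]\bigr|\le2\eta+4\eta\sum_i|\lambda_{i+1}-\lambda_i|$. For all runs but the last, the switch cancels the term $2\eta$. Summing (A.4), we obtain
$$D(z)\ \le\ 2\eta+4\eta\sum_i\kappa_i+4\eta\sum_i|\lambda_{i+1}-\lambda_i|.\tag{A.5}$$

*Step 4: The two sums.* Let $i\ge2$ have near end $a_i$, so that $T_i=(a_i,a_{i-1}]$. By TP2, $R(T_i\times\{k\})/R(I_i\times\{k\})$ is nonincreasing in $k$. Thus $\kappa_i$ can only increase if we replace $J_i$ by $(0,u_i]$, and then by $(0,k_0]$. Using $1-v\le\log(1/v)$, we get
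$$\kappa_i\le\frac{R(T_i\times(0,k_0])}{R((a_i,j_0]\times(0,k_0])}\le\log\frac{R((a_i,j_0]\times(0,k_0])}{R((a_{i-1},j_0]\times(0,k_0])}.$$
By (A.2), these terms sum to at most $\log(1/\epsilon)$. Steps with near end $b_i$ are treated in the same way with $(k_0,m]$. Hence $\sum_i\kappa_i\le1+2\log(1/\epsilon)$.

If $J_{i+1}$ arises by removing an upper part $S$ of $J_i$, then TP2 of $\hat R$ gives
$$|\lambda_{i+1}-\lambda_i|\le\frac{\hat R(\{j_0+1\}\times S)}{\hat R(\{j_0+1\}\times J_i)}\le\frac{\hat R((j_0,\ell]\times S)}{\hat R((j_0,\ell]\times J_i)}\le\log\frac{\hat R((j_0,\ell]\times(k_0,u_i])}{\hat R((j_0,\ell]\times(k_0,u_{i+1}])}.$$
These terms also sum to at most $\log(1/\epsilon)$. For lower parts, use $\{j_0\}$ and $(0,j_0]$. So the second sum in (A.5) is at most $2\log(1/\epsilon)$, and (A.1) follows. $\square$

**Proof of Lemma 3.3.** We adapt the usual grid bracketing of lower layers (Dudley, 1999).

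We may assume that both marginals are uniform on $(0,1]$. Indeed, write $X=F^{-1}(X')$ with $X'$ uniform, spreading atoms by independent randomization. The conditional distributions $Q_{F^{-1}(x')}$ are still likelihood ratio ordered, so $(X',Y)$ is TP2. Now treat $Y$ in the same way. Preimages of staircases are staircases, and the quadrant probabilities are unchanged. Quadrants themselves are covered by (T2).

Let $U\in\mathcal U$ be a staircase at $z=(x,y)$. For $k\le2\sqrt n$, consider the cells $A_i\times A_j$ with $A_i:=((i-1)/k,i/k]$. Symbols like $A_{\ge i}$ denote the corresponding unions. Let $U_k$ be the union of the cells contained in $U$. Let $B_k$ be the union of the *cut* cells, which meet both $U$ and its complement. We claim that
$$R(B_k)\le C(\log n)/k.\tag{A.6}$$
The row and column containing $z$ have mass at most $2/k$, and we discard them. All other cut cells lie within the quadrant of $U$.

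Suppose that this is the northeast or southwest quadrant. Then each diagonal $j-i=\text{const}$ contains at most one cut cell. For $i\le j$, TP2 gives
$$R(A_i\times A_j)\,R(A_{\ge i}\times A_{\le j})\le R(A_i\times A_{\le j})\,R(A_{\ge i}\times A_j)\le k^{-2},$$
and uniformity of the marginals gives $R(A_{\ge i}\times A_{\le j})\ge(j-i+1)/k$. By symmetry, $R(A_i\times A_j)\le k^{-1}(|j-i|+1)^{-1}$ for all $i,j$. Summing over diagonals proves (A.6).

Suppose next that $U\subset\mathrm{NW}(z)$; the southeast case is symmetric. No cut cell lies strictly northwest of another. So every cut cell is the lowest one in its column or the leftmost one in its row. For $A_i\times A_j\subset\mathrm{NW}(z)$, TP2 gives
$$kR(A_i\times A_j)\le\frac{R(A_i\times(0,y])}{R(A_{\ge i}\times(0,y])}\le\log\frac{R(A_{\ge i}\times(0,y])}{R(A_{>i}\times(0,y])}.$$
Thus one cell per column has total mass at most $k^{-1}\log(1/R(\mathrm{SE}(z)))\le(\log n)/k$. The same holds for one cell per row, and (A.6) follows again.

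The sets $U_k$ and $U_k\cup B_k$ are each described by an orientation, a corner and a monotone lattice path. So there are at most $e^{Ck}$ pairs $(U_k,B_k)$. Let $k$ run through $1,2,4,\dots,k_*$, where $\sqrt n\le k_*<2\sqrt n$. Since $U_{2k}\setminus U_k\subset U\setminus U_k\subset B_k$,
$$|(R_n-R)(U)|\le\sum_{k<k_*}|(R_n-R)(U_{2k}\setminus U_k)|+|(R_n-R)(B_{k_*})|+R(B_{k_*}).$$
By (T1) and (A.6), each of the $O(\log n)$ random terms has expected supremum at most $C\sqrt{\log n/n}$. The last term is at most $C(\log n)/\sqrt n$. $\square$

**Proof of Theorem 3.1.** For $-\infty\le x<\infty$ we have $\mathbb P(X>x,\ F(X)-F(x)\le v)\le v$. A union bound gives $\mathbb P(\pi<n^{-3})\le1/n$. Now combine Lemmas 3.2 and 3.3 with $\|H_n-H\|_\infty\le\eta$ and $\|\hat H-H\|_\infty\le1$. $\square$

### A.2 The empirical measure of small triangles

From now on, $h:=n^{-1/2}$ and $\gamma:=\gamma_n$. For $I=[s,t]\subset[0,1]$, the triangle $\Delta(I):=\{s<y\le x\le t\}$ has probability $|I|^2$ under $R^0$. Its shortage is
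$$\xi(I):=|I|^2-n^{-1}\#\{i:(X_i^o,Y_i^o)\in\Delta(I)\}.$$
If $I\subset[\tau,1-\tau)$, censoring does not affect this number. Define
$$L(\theta):=h\exp\bigl((\log n)^{\theta^2}\bigr),\qquad \phi(v):=\sqrt{2\log\bigl(3+\log_2^+(v/h)\bigr)}.$$

**Lemma A.1.** **(a)** *Fix $0<\theta'<\theta<1$. Let $Z$ be the part of $[0,1]$ not covered by dyadic intervals $I$ with $h\le|I|\le L(\theta)$ and $\xi(I)\ge\theta'\gamma|I|$. Then $\mathbb E|Z|\to0$.*

**(b)** *For $r\in[0,1]$, let $W(r)$ be the supremum of $\bigl(\xi(I)/(h|I|)-\phi(|I|)\bigr)^+$ over all nondegenerate intervals $I$ with $\operatorname{dist}(r,I)\le|I|$. Then $\mathbb EW(r)\le C$ for a universal constant $C$.*

**Proof.** For (a), fix $r\in[0,1]$. For large $n$ there are dyadic intervals $I_0\subset\dots\subset I_k$ containing $r$ such that
$$|I_0|\ge h\log n,\qquad |I_j|\ge|I_{j-1}|\log n,\qquad |I_k|\le L(\theta),\qquad k=(\log n)^{\theta^2-o(1)}.$$
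The sets $\Delta(I_j)\setminus\Delta(I_{j-1})$ are disjoint. Their expected counts are $n|I_j|^2(1-o(1))\ge(\log n)^4/2$.

Let $\theta'<\theta''<\theta$. By the Berry–Esseen theorem, the $j$th set has shortage at least $\theta''\gamma|I_j|$ with probability $(\log n)^{-\theta''^2+o(1)}$, uniformly in $j$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). So the probability that this happens for no $j$ is at most the product of the complementary probabilities, which tends to zero.

By Chebyshev's inequality, $|\xi(I_{j-1})|\le h|I_j|$ for all $j$ with probability at least $1-k(\log n)^{-2}$. Since $h=o(\gamma)$, we conclude that $\mathbb P(r\in Z)\to0$. Integrating over $r$ proves (a).

For (b), intervals with $|I|<h$ satisfy $\xi(I)\le|I|^2\le h|I|$. For $k\ge0$, let $S_k$ be the supremum of $\xi(I)/(h|I|)$ over the intervals in question with $2^kh\le|I|<2^{k+1}h$. Their triangles lie in a set of probability at most $(2^{k+3}h)^2$, so $\mathbb ES_k\le C$ by (T2). Applying (T3) to the functions $(|I|^2-1_{\Delta(I)})/|I|$, with $b=2^{-k}/h$, gives
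$$\mathbb P\bigl(S_k\ge\sqrt{2v}+C+C2^{-k}v\bigr)\le e^{-v}.$$
Take $v=\log(k+3)+2\log\log(k+3)+t$ with $t\ge0$, and sum over $k$. With probability at least $1-Ce^{-t}$, we get $S_k\le\sqrt{2\log(k+3)}+C(1+t)$ for all $k$. This implies (b). $\square$

### A.3 Proofs for Section 4

**Proof of Theorem 4.1.** Let $J:=[\tau,1-\tau)$ if $\tau>0$. If $\tau=0$, let $J:=[\tau',1-\tau')$ for an arbitrarily small fixed $\tau'>0$.

We work on the event that $\|H_n-H\|_\infty\le Kh$ and that $F_n(s,t]$ and $G_n(s,t]$ lie between $(t-s)/K$ and $K(t-s)$ whenever $s,t\in J$ and $t-s\ge h$. By (T2) and Chernoff's inequality, its probability is arbitrarily close to one for large $K$ and $n$. The constants $C$ below depend only on $K$ and $J$. By (2.2) and Lemma 2.1(a), $\hat R$ is concentrated on $\{y\le x\}$.

*Step 1: An almost superadditive function.* For $I=[s,t]\subset J$, let $q(I)$, $q_n(I)$ and $\hat q(I)$ be the masses of $\mathrm{SE}(t,s)$ under $R$, $R_n$ and $\hat R$. We also write $q(s,t)$ and so on. Then
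$$q(s,t)=2s(1-t),\qquad 0<\hat q(s,t)=q_n(s,t)-D(t,s)\le q_n(s,t).$$
Call $I$ a *contact interval* if $D(t,s)=0$. With $c(r):=2r(1-r)$, define
$$\sigma(I):=\log\frac{q(I)}{\hat q(I)}+\frac{(G_n-G)(s)}{c(s)}-\frac{(F_n-F)(t)}{c(t)},\qquad\Lambda(I):=\int_I\frac{dr}{c(r)}.$$
Then
$$(\hat H-H)(t,s)=q(I)\bigl(1-e^{-\sigma(I)+O(h)}\bigr)+O(h),\qquad q(I)\Lambda(I)=\psi(t,s).\tag{A.7}$$
Our task is thus to compare $\sigma$ with $\gamma\Lambda$.

We have
$$q_n(I)-q(I)=(G_n-G)(s)-(F_n-F)(t)-\xi(I)=O(h),$$
and $c(s)$ and $c(t)$ differ from $q(I)$ by $O(|I|)$. Expanding the logarithm gives
$$\begin{aligned}\sigma(I)&\ge\xi(I)/q(I)-Ch(|I|+h)&&\text{for all }I,\\ \sigma(I)&\le\xi(I)/q(I)+Ch(|I|+h)&&\text{for contact intervals }I.\end{aligned}\tag{A.8}$$

If $|I|\le h$, then $\hat q(I)\ge G_n(s)-F_n(t)\ge1/C$. Also, TP2 gives $\hat R(\Delta(I))\,\hat q(I)\le F_n(s,t]\,G_n(s,t]\le Ch^2$. The same expansion, applied directly to $\hat q$, therefore shows that
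$$|\sigma(I)|\le Ch^2\qquad\text{if }|I|\le h.\tag{A.9}$$

For $s\le r\le t$, put $A_1=(r,t]$, $A_2=(t,\infty)$, $B_1=(-\infty,s]$, $B_2=(s,r]$ and $p_{ij}=\hat R(A_i\times B_j)$. Direct multiplication shows that
$$\sigma(s,t)+\sigma(r,r)-\sigma(s,r)-\sigma(r,t)=\log\Bigl(1+\frac{p_{11}p_{22}-p_{12}p_{21}}{\hat q(s,t)\,\hat q(r,r)}\Bigr)\ge0.\tag{A.10}$$

Now let $I_1,\dots,I_k$ be nonoverlapping subintervals of $I$ of length at least $h$, where $k=0$ is allowed. Fill the gaps with intervals of length at most $h$. This can be done with $O(|I|/h+1)$ pieces in total. Then (A.8)–(A.10) yield
$$\sigma(I)\ge\sum_{j=1}^k\frac{\xi(I_j)}{q(I_j)}-Ch(|I|+h).\tag{A.11}$$

*Step 2: The lower bound.* The maximal dyadic intervals in Lemma A.1(a) do not overlap. Those contained in $I$ cover all of $I$ except for length at most $|I\cap Z|+2L(\theta)$. Since $|I_j|/q(I_j)\ge\Lambda(I_j)$, (A.11) gives
$$\sigma(I)\ge\theta'\gamma\Lambda(I)-C\gamma\bigl(|I\cap Z|+L(\theta)\bigr)-Ch(|I|+h).\tag{A.12}$$
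Here $L(\theta)\to0$, and $\theta'$ may be arbitrarily close to one. Consequently,
$$\sigma(I)\ge\gamma\Lambda(I)-o_p(\gamma)\quad\text{uniformly in }I\subset J.\tag{A.13}$$
With (A.7), this proves part (a). Since $\sigma(I)\le Ch$ for contact intervals, it also shows that their maximal length is $o_p(1)$.

*Step 3: Comparison with a product measure.* From now on, $\tau>0$. The corner $(1-\tau,\tau)$ has probability $2\tau^2$. By Theorem 3.1, we may assume that its $\hat R$-mass is at least $\tau^2$. On the observed values define discrete measures
$$\alpha\{x\}:=\hat R\{(x,\tau)\},\qquad\beta\{y\}:=\hat R\{(1-\tau,y)\}\big/\hat R\{(1-\tau,\tau)\}.$$
By TP2, $\rho:=\alpha\otimes\beta-\hat R$ is nonnegative. Summing over rows and columns gives
$$\tau^2F_n\le\alpha\le F_n,\qquad G_n\le\beta\le\tau^{-2}G_n.\tag{A.14}$$
Let $u\in[0,1]$ be the density of $\rho$ with respect to $\alpha\otimes\beta$. The function $1-u$ is TP2 and equals one for $y=\tau$ and for $x=1-\tau$. Hence $u$ is nonincreasing in $x$ and nondecreasing in $y$.

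The determinant in (A.10) is a sum of nonnegative $2\times2$ minors of $\hat R$. Those involving the corner contribute at least $\tau^2\rho((r,t]\times(s,r])$. Therefore
$$\rho\bigl((r,t]\times(s,r]\bigr)\le C\bigl(\sigma(s,t)+\sigma(r,r)-\sigma(s,r)-\sigma(r,t)\bigr).\tag{A.15}$$

Let $\mathcal T$ be the set of all observed coordinates in $J$. Its minimum is $\tau$, and its maximum $t_*$ is at least $1-\tau-h$. Among the contact intervals with endpoints in $\mathcal T$, consider the *maximal* ones under inclusion. They are ordered, with both endpoints strictly increasing. Almost surely, neighbouring points of $\mathcal T$ span a contact interval, because their triangle contains no observation. So the maximal intervals cover $[\tau,t_*]$, and consecutive ones intersect.

If $u(x,y)>0$, then $\hat R$ is not a product measure on $[x,1-\tau]\times[\tau,y]$. By Lemma 2.1(b),
$$u(x,y)>0,\ y\le x\quad\Longrightarrow\quad s<y\text{ and }x\le t\text{ for some maximal interval }[s,t].\tag{A.16}$$
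For $I=[s,t]$, put
$$e(I):=\log\frac{\alpha(t,\infty)\,\beta(-\infty,s]}{\hat q(I)},\qquad\text{so that}\qquad0\le e(I)\le\tau^{-2}\rho(\mathrm{SE}(t,s)).$$
By (A.16), $e$ vanishes on maximal intervals and on $[\tau,t_*]$. Moreover, $\sigma-e$ is the sum of a function of $s$ and a function of $t$.

*Step 4: A sparse chain of maximal intervals.* Fix $\epsilon\le1/4$ such that $d:=\epsilon^{-2}$ is an integer. Let $I_1$ be the first maximal interval. Given $I_i=[s_i,t_i]$, put $\omega_i:=\max(\epsilon|I_i|,h)$. Let $I_{i+1}$ be the last maximal interval $[s,t]$ with $s\le s_i+\omega_i$ and $t\le t_i+\omega_i$. If this is $I_i$ itself, take its immediate successor instead. Stop at the last maximal interval, $I_N$.

With the overlaps $O_i:=[s_{i+1},t_i]$, the values of $\sigma-e$ telescope, and
$$\sigma(\tau,t_*)=\sum_{i\le N}\sigma(I_i)-\sum_{i<N}\sigma(O_i)+\sum_{i<N}e(O_i).\tag{A.17}$$

For $i\le N-2$, we have $s_{i+2}>s_i+\omega_i$ or $t_{i+2}>t_i+\omega_i$. Assign to $i$ the interval $(s_i,s_i+\omega_i)$ or $(t_i,t_i+\omega_i)$ accordingly, and use the former for the last two indices. No point lies in more than six of these intervals. It follows that
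$$N\le\frac6h,\qquad\sum_i|I_i|\le\frac6\epsilon,\qquad\sum_i|I_i|\inf_{r:\operatorname{dist}(r,I_i)\le|I_i|}f(r)\le\frac6\epsilon\int_0^1f(r)\,dr\tag{A.18}$$
for every measurable $f\ge0$ on $[0,1]$.

We next show that
$$e(O_i)\le C\epsilon^2\sigma(I_i)^++Ch(|I_i|+h).\tag{A.19}$$
Suppose that $u(x,y)>0$ for some $x>t_i$ and $y\le s_{i+1}$; otherwise $e(O_i)=0$. The interval provided by (A.16) lies strictly between $I_i$ and $I_{i+1}$ in the order. So $I_{i+1}$ is not the immediate successor of $I_i$. Hence all such points lie in the rectangle $V:=(t_i,t_{i+1}]\times(s_i,s_{i+1}]$, whose sides are at most $\omega_i$. By (A.14), $(\alpha\otimes\beta)(V)\le C\omega_i^2$. This settles the case $\omega_i=h$.

Otherwise $\omega_i=\epsilon|I_i|>h$. Let $r$ be the midpoint of $I_i$. The rectangle $V':=(r,t_i]\times(s_{i+1},r]$ lies northwest of $V$ and has sides at least $|I_i|/4\ge h$. So $(\alpha\otimes\beta)(V')\ge|I_i|^2/C$, and monotonicity of $u$ gives $\rho(V)\le C\epsilon^2\rho(V')$. Finally, (A.15), (A.9) and (A.11) with $k=0$ give $\rho(V')\le C\sigma(I_i)^++Ch(|I_i|+h)$. This proves (A.19).

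*Step 5: The upper bound.* Let $Z$ now be the union of the sets in Lemma A.1(a) for $(\theta',\theta)=((j-1)/d,j/d)$, $2\le j<d$. Let $W_i$ be the infimum of $W(r)$ over $\operatorname{dist}(r,I_i)\le|I_i|$. For fixed $\epsilon$, (A.18) implies
$$\sum_i\Bigl(h(|I_i|+h)+h|I_i|W_i+\gamma|I_i\cap Z|\Bigr)=o_p(\gamma).\tag{A.20}$$
For the second term, take $f=W$ and use Lemma A.1(b). For the third, let $f$ be the uncentered Hardy–Littlewood maximal function of $1_Z$. Then $|I_i\cap Z|\le2|I_i|f(r)$ whenever $\operatorname{dist}(r,I_i)\le|I_i|$, and the $L^2$ maximal inequality gives $\int_0^1f\le C|Z|^{1/2}=o_p(1)$.

Given $i$, let $j$ be the largest index in $\{1,\dots,d-1\}$ with $dL(j/d)\le|I_i|$, or $j=0$ if there is none. Then $|I_i|\le dL((j+1)/d)$, whence $h\phi(|I_i|)\le((j+1)/d+o(1))\gamma$. Because contact intervals are short, $|I_i|/q(I_i)=(1+o_p(1))\Lambda(I_i)$ uniformly in $i$. Thus (A.8) and (A.12) give
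$$\sigma(I_i)\le\frac{j+1}d\,\gamma\Lambda(I_i)+\zeta_i,\qquad\sigma(O_i)\ge\frac{j-1}d\,\gamma\Lambda(O_i)-\frac{C\gamma|I_i|}d-\zeta_i.$$
Here $\zeta_i\ge0$, and $\sum_i\zeta_i=o_p(\gamma)$ by (A.18) and (A.20). For $j\le1$, the second inequality comes from (A.11) with $k=0$.

Since $j+1\le d$ and $O_i\subset I_i$, it follows that
$$\sigma(I_i)-\sigma(O_i)\le\gamma\bigl(\Lambda(I_i)-\Lambda(O_i)\bigr)+C\epsilon^2\gamma|I_i|+2\zeta_i.$$
We also have $\sigma(I_i)^+\le\gamma\Lambda(I_i)+\zeta_i$ for all $i\le N$. Inserting these bounds and (A.19) into (A.17), and using (A.18), yields
$$\sigma(\tau,t_*)\le\gamma\Lambda([\tau,t_*])+C\epsilon\gamma+o_p(\gamma).$$
The constant $C$ does not depend on $\epsilon$, so the term $C\epsilon\gamma$ may be dropped. The bound persists with any $t'\in[t_*,1-\tau)$ in place of $t_*$, since this changes $\sigma$ by $O(h)$.

For $[s,t]\subset J$, put $t':=\max(t,t_*)$. Then (A.9), (A.10) and (A.13) give
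$$\sigma(s,t)\le\sigma(\tau,t')-\sigma(\tau,s)-\sigma(t,t')+Ch^2\le\gamma\Lambda([s,t])+o_p(\gamma)$$
uniformly. With (A.13) and (A.7), this proves (b) on $\{\tau\le y\le x<1-\tau\}$. Outside that set, $D=0$ by (2.2), so $\hat H-H=O(h)$ there. $\square$

**Proof of Theorem 4.2.** For fixed $\tau<y<x<1-\tau$, Theorem 4.1(b) gives
$$\frac1n\sum_{i:X_i\le x}\bigl(\hat G(y\,|\,X_i)-G(y\,|\,X_i)\bigr)=(\hat H-H)(x,y)+O_p(h)=\gamma\bigl(\psi(x,y)+o_p(1)\bigr).$$
This proves the lower bound.

For the upper bound, keep the notation of the previous proof. Bisect $[\tau,t_*]$ repeatedly until the pieces have length in $(h/2,h]$, and sum (A.15) over all bisections. The right-hand sides telescope, and by (A.9) their sum is at most $C\sigma(\tau,t_*)^++Ch$. The rest of $\{y\le x,\ u>0\}$ lies in $O(1/h)$ squares along the diagonal, each of $\alpha\otimes\beta$-mass $O(h^2)$. Hence $\rho\{y\le x\}=O_p(\gamma)$.

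For an observed $x<1-\tau$ and $\tau\le y\le x$,
$$F_n\{x\}\,\hat G(y\,|\,x)=\alpha\{x\}\,\beta[\tau,y]-\rho(\{x\}\times[\tau,y]).$$
Comparing with the case $y=x$, in which $\hat G(x\,|\,x)=1$, we find that
$$F_n\{x\}\,\Bigl|\hat G(y\,|\,x)-\frac{\beta[\tau,y]}{\beta[\tau,x]}\Bigr|\le\rho(\{x\}\times[\tau,x]).$$
The right-hand sides sum to $O_p(\gamma)$. By Theorem 4.1(b), $\beta[\tau,y]=\hat q(y,t_*)/\hat q(\tau,t_*)=y/\tau+O_p(\gamma)$ uniformly. So the ratio above equals $G(y\,|\,x)+O_p(\gamma)$ uniformly. For $y\notin[\tau,x]$, the two conditional distribution functions agree. Finally, $x=1-\tau$ is an atom of $F$, so Theorem 4.1(b) directly gives the error $O_p(\gamma)$ there. $\square$
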